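\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathbf{E}}
\newcommand{\p}{\mathbf{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\kM}{\mathfrak{M}}
\newcommand{\kD}{\mathfrak{D}}
\newcommand{\br}{\mathbf{r}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Adaptive regression with a diffusion covariate of unknown law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
A response $Y$ is a finite sum of Wiener chaoses of a $d$-dimensional Brownian motion $W$, plus noise, but the recorded covariate is an elliptic diffusion $X$ driven by $W$. We study the prediction of $Y$ when both coefficients of $X$ are unknown and obey no smoothness bound. The drift then cannot be estimated. Nevertheless, with $n$ responses and $N\ge n$ paths, the minimax $L^p$ risk is of order $\phi_n+N^{-1/(d+2)}$ for $2\le p<d+2$, where $\phi_n$ is the rate found by \citet{BK} for known coefficients. For larger $p$ the second term becomes $N^{-1/p+o(1)}$. This holds for all H\"older exponents of the chaos kernels if $d\le2$, and under a mild restriction otherwise. A single procedure attains all these rates.
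\end{abstract}

\section{Introduction}

Regression on a random curve is a hard problem. When the regression function is only assumed to be H\"older for a metric on the space of curves, the optimal rates are typically logarithmic \citep[see for example][]{Meister}. Much better rates are available when the function is described through its chaos expansion, an approach developed for Poisson covariates by \citet{CT} and \citet{CKM}. \citet{BK} apply it to the model
\begin{equation}\label{eq:model}
Y=m(W)+\varepsilon,\qquad m(W)=f_0+\sum_{\ell=1}^L\frac1{\ell!}I_\ell(f_\ell)(W),
\end{equation}
where $W$ is a Brownian motion on $[0,1]$ and $I_\ell$ is the multiple Wiener--It\^o integral. If $f_\ell$ has H\"older smoothness $s_\ell$, they show that the minimax prediction rate from $n$ copies of $(Y,W)$ is, in every $L^p$ with $p\ge2$,
\[
\phi_n=\max_{1\le\ell\le L}n^{-s_\ell/(2s_\ell+\ell)}.
\]

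A Brownian motion is seldom recorded directly. One records the state of a system that it drives, say
\begin{equation}\label{eq:sde}
\D X_t=b(t,X_t)\,\D t+\sigma(t,X_t)\,\D W_t,\qquad X_0=0.
\end{equation}
Bertin and Klutchnikoff point out that nothing changes if $b$ and $\sigma$ are known, since $W$ can then be computed from $X$. Their Remark~2 leaves open the case of a few unknown parameters. We consider the opposite extreme. \emph{How well can $Y$ be predicted from $X$ when $b$ and $\sigma$ are unknown and neither obeys any smoothness bound?}

The natural plan is to estimate $b$ and plug it in. But drift estimation from independent paths requires smoothness \citep[see][]{CG}, and on our class no estimator of $b$ is uniformly consistent (Remark~\ref{rem:drift}). One could instead regress $Y$ on generic features of $X$. For signature features, \citet{Horvath} obtain approximation rates and consistency when the coefficients are Lipschitz and the functional is smooth. Our regression function, however, involves $\int(\sigma^{-1}b)(t,X_t)\,\D t$, whose integrand is merely measurable.

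We show that the rate is polynomial all the same. In dimension $d$, with $N$ paths of which $n$ carry a response, it is
\[
\phi_n+N^{-1/(d+2)}\quad\text{if }2\le p<d+2,
\qquad
\phi_n+N^{-1/p+o(1)}\quad\text{if }p\ge d+2 .
\]
The first exponent has a simple explanation. The sample spends a total time of order $Nh^{d+2}$ in a cell of width $h$ and duration $h^2$, so averages of the drift over such cells can be learned down to $h=N^{-1/(d+2)}$. What remains oscillates below this scale. Its integral along a new path should behave like a sum of $h^{-2}$ centered independent terms of size $h^2$, and thus be of order $h$.

This last step is the main difficulty. Bounds for $\int\psi(t,X_t)\,\D t$ by a norm of $\psi$ of negative order are classical for reversible processes \citep{KV} and central to regularization by noise \citep{Davie}. The closest one that we know of is Lemma~2.4 of \citet{GaLi}, whose constant depends on a modulus of continuity and a Sobolev norm of $\sigma$. We have neither. In our class the law of $X_t$ can be singular \citep{FK}, and \eqref{eq:sde} can fail to have a strong solution \citep{Barlow}. Lemma~\ref{lem:average} shows that the full factor $h$ is still gained, whatever the ellipticity ratio, provided that cell averages are taken under the occupation measure of $X$ itself. The inequality has the shape of the multiscale Poincar\'e inequality of homogenization theory \citep{ABM}. We prove it by building a forward--backward martingale decomposition, in the spirit of \citet{LZ}, out of a minorization of the kind used by \citet{Nummelin}.

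Section~\ref{sec:2} sets up the statistical problem and Section~\ref{sec:3} defines the procedure. The results are stated in Section~\ref{sec:4} and proved in Section~\ref{sec:5}.

\section{Statistical framework}\label{sec:2}

\subsection{Model}

Let $W$ be a standard Brownian motion in $\R^d$ and let $\varepsilon$ be centered and independent of $(X,W)$. Put $D=d+2$ and $H=L^2([0,1];\R^d)$. An element of $H^{\otimes\ell}$ is a family of $d^\ell$ functions on $[0,1]^\ell$, called its components.

\begin{definition}
Let $L\ge1$, $s,\Lambda\in(0,\infty)^L$ and $M>0$. The class $\kM$ consists of the mappings $m$ in~\eqref{eq:model} whose kernels $f_\ell\in H^{\otimes\ell}$ are symmetric and satisfy $\|f_\ell\|^2\le M^2\ell!$ for $0\le\ell\le L$, and such that, for $\ell\ge1$, every component $f$ of $f_\ell$ has derivatives up to order $k=\lceil s_\ell\rceil-1$ with
\[
\sum_{|\alpha|=k}|\partial^\alpha f(x)-\partial^\alpha f(y)|\le\Lambda_\ell|x-y|^{s_\ell-k}.
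\]
\end{definition}

For $d=1$ this is the finite chaos class of \citet{BK}, except that we also bound the constant $f_0$. Subtracting a Taylor polynomial and using the $L^2$ bound shows that the full H\"older norms of the kernels are bounded over $\kM$.

\begin{definition}
Let $K\ge1$. The class $\kD$ consists of the pairs $(b,\sigma)$ such that $b$ is Borel with $|b(t,x)|\le K(1+|x|)$, and $\sigma$ is a continuous field of symmetric matrices with eigenvalues in $[1/K,K]$.
\end{definition}

For such a pair, \eqref{eq:sde} has a unique weak solution, which is Markov \citep[Chapters~7 and~10]{SV}. We extend the coefficients to all times by freezing them at $t=0$ and $t=1$. Continuity of $\sigma$ is used only qualitatively, and no constant below depends on its modulus. The class covers Ornstein--Uhlenbeck processes and, after taking logarithms, geometric Brownian motions.

Put $\theta=\sigma^{-1}b$ and
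\[
\xi_t=\int_0^t\sigma^{-1}(r,X_r)\,\D X_r=W_t+\int_0^t\theta(r,X_r)\,\D r .
\]
The matrix $\sigma^2(t,X_t)$ is the derivative of the quadratic variation of $X$. By pathwise stochastic integration \citep{Karandikar}, $\xi$ is therefore a Borel function of $X$ that does not depend on $(b,\sigma)$. Thus $\xi$ is observed, whereas $W$ is a function of $X$ that depends on the unknown $\theta$. In particular $\e(Y\mid X)=m(W)$.

\subsection{Minimax and adaptive framework}

We observe $N$ independent copies of the path $X$, and the responses of the first $n\le N$ of them. The usual setting is $N=n$. The risk of an estimator $\tilde g$ of the regression function, and the minimax risk, are
\[
R_p(\tilde g)=\big(\e|\tilde g(X)-m(W)|^p\big)^{1/p},
\qquad
\Phi_{n,N}(p)=\inf_{\tilde g}\sup_{\kM\times\kD}R_p(\tilde g),
\]
where $(X,W)$ is independent of the sample. We look for one estimator that attains the order of $\Phi_{n,N}(p)$ using only $d$, $K$ and $L$.

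Throughout, $\|\cdot\|_q$ is the norm of $L^q(\p)$. The letters $c,C$ denote positive constants that may depend on the parameters of the two classes, on the exponents in play and on the law of $\varepsilon$, but never on $n$, $N$, $m$, $b$ or $\sigma$.

\section{Estimator construction}\label{sec:3}

We first build a substitute $\hat W$ for the driving noise, and then regress $Y$ on polynomials of $\hat W$. Define the weight
\[
w(x)=K^2\big(1+\sqrt d+|\lfloor x\rfloor|\big),
\]
where the integer part is taken coordinatewise. It is constant on unit lattice cubes and dominates both $|\theta(t,x)|$ and $1+|x|$.

\subsection{Classical properties of diffusions and chaos}

Gronwall's lemma gives, for every finite $q$,
\begin{equation}\label{eq:moments}
\Big\|\sup_{t\le1}w(X_t)\Big\|_q\le C .
\end{equation}

Consider a cell $Q=[t_0,t_0+h^2)\times(x_0+[0,h)^d)$ with $hw(x_0)\le1$. Let $P_z$ be the law of $X_{t_0+2h^2}$ for the diffusion started from the space-time point $z$, and let $\pi_Q=P_{(t_0+3h^2/2,\,x_0)}$. Then
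\begin{equation}\label{eq:harnack}
\pi_Q\le C\,P_z\qquad\text{for all }z\in Q,
\end{equation}
with $C=C(d,K)$. This is the Harnack inequality of \citet{KS}. It states that a nonnegative solution $v\in W^{1,2}_{d+1,\mathrm{loc}}$ of $\partial_tv+\frac12\operatorname{tr}(\sigma^2\nabla^2v)+b\cdot\nabla v=0$ in $(-1,2)\times\{|x|<2\sqrt d\}$ satisfies $v(3/2,0)\le C\inf_{[0,1]\times[0,1]^d}v$, where $C$ depends only on $d$, the ellipticity constants and a bound on $|b|$. Apply it, after parabolic rescaling, to $v(z)=\int\varphi\,\D P_z$ for smooth compactly supported $\varphi\ge0$. The rescaled drift $hb$ is bounded by $K(1+2\sqrt d)$ on the cylinder, and \eqref{eq:harnack} follows.

For $q\ge2$ and martingale differences $Z_i$ in a Hilbert space, Burkholder's inequality gives
\begin{equation}\label{eq:burk}
\Big\|\sum_iZ_i\Big\|_q^2\le C\sum_i\|Z_i\|_q^2 .
\end{equation}

Let $\cP_L$ be the sum of the chaoses of order at most $L$, with norm $\|F\|=\|F(W)\|_2$. By hypercontractivity all $L^q$ norms, $2\le q<\infty$, are equivalent on $\cP_L$, also for Hilbert-valued chaoses. We call $F$ cylindrical if it is a polynomial in finitely many Wiener integrals. For such $F\ne0$, \citet{CW} prove that
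\begin{equation}\label{eq:cw}
\p\big(|F(W)|\le\eta\|F\|\big)\le C\eta^{1/L},\qquad\eta>0 .
\end{equation}

\subsection{Reconstruction of the driving noise}

Set aside two groups of $n'=\lfloor n/4\rfloor$ paths with their responses. From the other paths form two groups of size $N'=\lfloor N/4\rfloor$, denoted by $(\tilde X^i)$ and $(X^i)$.

Let $\cT_j$ be the partition of $[0,1)$ into intervals of length $4^{-j}$. For $0\le k\le j$, let $\cQ_{j,k}$ be the partition of $[0,1)\times\R^d$ into products of an interval of $\cT_j$ and a dyadic cube of side $2^{-k}$. It has $\Delta_{j,k}=4^j2^{dk}$ cells above each unit cube, and $w$ takes a constant value $w_Q$ on each cell $Q$. The procedure uses the partitions with $\Delta_{j,k}\le N$. For these, and for $Q\in\cQ_{j,k}$, put
\begin{gather*}
\hat\nu(Q)=\frac1{N'}\Big(1+\sum_{i=1}^{N'}\int_0^1\1_Q(t,\tilde X^i_t)\,\D t\Big),\\
\lambda_{j,k}=(1+j-k)^{-2}\Big(1+\log\frac N{\Delta_{j,k}}\Big)^{-2},
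\qquad
\kappa_Q=\frac{\lambda_{j,k}}{\Delta_{j,k}\,w_Q^{d+3}\,\hat\nu(Q)} .
\end{gather*}
Starting from $S_0(Q)=0\in\R^d$, define for $i=1,\dots,N'$, with $0/0=0$,
\begin{gather*}
G_i=\sum_Q\kappa_QS_{i-1}(Q)\1_Q,\qquad \theta_i=w\,\frac{G_i}{|G_i|},\\
S_i(Q)=S_{i-1}(Q)+\int_0^1\1_Q(t,X^i_t)\big(\D\xi^i_t-\theta_i(t,X^i_t)\,\D t\big).
\end{gather*}
Only finitely many $S_i(Q)$ are nonzero. The stochastic integrals are Borel functions of the paths. Indeed, approximate the indicator of a cube by continuous functions with errors summable in $L^{2d+2}$. By Krylov's estimate \citep[Section~2.2]{Krylov}, the pathwise integrals then converge almost surely under every law of the class. Finally, set
\[
\hat\theta=\frac1{N'}\sum_{i=1}^{N'}\theta_i,
\qquad
\hat W_t=\xi_t-\int_0^t\hat\theta(r,X_r)\,\D r .
\]

\begin{remark}
The function $\hat\theta$ is not meant to be close to $\theta$. It is meant to have nearly the same cell averages at all scales while satisfying $|\hat\theta|\le w$. Playing against the accumulated residual is the approachability strategy of \citet{Blackwell}. It also underlies defensive forecasting \citep{VTS}, and the goal is close to multicalibration \citep{HKRR}.
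\end{remark}

\subsection{Selection procedure}

Let $V\subset\cP_L$ be a finite-dimensional space of cylindrical functionals. Given a group of $n'$ paths with responses, let $\hat F_V$ minimize
\[
\sum_{i=1}^{n'}\big(Y_i-F(\hat W^i)\big)^2\quad\text{over }F\in V\text{ with }\|F\|\le n,
\]
taking the minimizer of least norm in case of ties.

Let $\br=(r_1,\dots,r_L)$ range over the vectors of powers of two such that $1\le r_\ell^\ell\le n/\log n$. Let $V_\br$ consist of the elements of $\cP_L$ whose $\ell$th kernel has polynomial components of degree less than $r_\ell$ in each variable, for $1\le\ell\le L$. Compute all the $\hat F_{V_\br}$ on the first group set aside, and let $\hat V$ be their linear span. Compute $\hat F_{\hat V}$ on the second group, and define
\[
\hat g(X)=\hat F_{\hat V}(\hat W).
\]
The last step is linear aggregation in the sense of \citet{Nemirovski}.

\section{Main results}\label{sec:4}

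Call $\rho>0$ \emph{admissible} for $p$ if $\rho\le1/(d+2)$ and $\rho<1/p$. When $p<d+2$ one may take $\rho=1/(d+2)$.

\subsection{Result for the driving noise}

\begin{theorem}\label{thm:noise}
Let $p\ge2$ and let $\rho$ be admissible for $p$. For all $N\ge4$,
\[
\sup_{\kD}\Big\|\sup_{t\le1}|\hat W_t-W_t|\Big\|_p\le CN^{-\rho}.
\]
\end{theorem}

Multiple integrals are not continuous for the supremum norm, so the next results need the finer estimate~\eqref{eq:key}, obtained in the proof.

\subsection{Results for the regression model}

We use the following condition, which is empty when $d\le2$:
\begin{equation}\label{eq:S}
s_\ell>1/2\quad\text{whenever}\quad2\le\ell<1+d/2 .
\end{equation}

\begin{theorem}\label{thm:upper}
Let $p\ge2$ and let $\rho$ be admissible for $p$. Assume~\eqref{eq:S} and $\e|\varepsilon|^p<\infty$. For $n$ large enough and all $N\ge n$,
\[
\sup_{\kM\times\kD}R_p(\hat g)\le C\big(\phi_n+N^{-\rho}\big).
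\]
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $p\ge2$ and let $\varepsilon$ be Gaussian with variance $\tau^2>0$. For $n$ large enough and all $N\ge n$,
\[
\Phi_{n,N}(p)\ge c\Big(\phi_n+N^{-1/(d+2)}+\frac{N^{-1/p}}{\log N}\Big).
\]
Consequently, under~\eqref{eq:S},
\[
\Phi_{n,N}(p)\asymp
\begin{cases}
\phi_n+N^{-1/(d+2)}&\text{if }2\le p<d+2,\\
\phi_n+N^{-1/p+o(1)}&\text{if }p\ge d+2 .
\end{cases}
\]
\end{theorem}

Take the setting of \citet{BK}, that is $d=1$ and $N=n$, and let $p<3$. Ignorance of the coefficients then costs only a constant exactly when $s_\ell\le\ell$ for some $\ell$. Otherwise the rate is $n^{-1/3}$, however smooth the kernels are.

Two features have no counterpart for known coefficients. First, paths without a response are useful: for $p<d+2$ they restore the rate $\phi_n$ exactly when $N\gtrsim\phi_n^{-(d+2)}$. Second, the exponent depends on $p$. Beyond $p=d+2$, the cost of the unknown drift is governed by new paths that enter a region which the sample never visited.

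\begin{remark}
The two lower bounds involving $N$ are proved with $\sigma$ equal to the identity and $m(W)$ a known multiple of one coordinate of $W_1$. Hence the exponents of Theorem~\ref{thm:noise} are optimal too, and an unknown rough volatility does not affect them. We do not determine the factor $N^{o(1)}$ for $p\ge d+2$, nor whether \eqref{eq:S} can be removed for $d\ge3$.
\end{remark}

\section{Proofs}\label{sec:5}

We begin with some notation and four lemmas, which are proved at the end of the section. Let $\nu(\D t,\D x)=\p(X_t\in\D x)\,\D t$ be the occupation measure on $[0,1)\times\R^d$, and let $\|\cdot\|_{q,\nu}$ be the norm of $L^q(\nu)$. Write $[\psi]_{j,k}$ for the conditional expectation of $\psi$ under $\nu$ given $\cQ_{j,k}$. Let $\Pi_J$ be the operator that averages a function of time over the intervals of $\cT_J$.

\begin{lemma}\label{lem:average}
Let $q\ge2$ and $w\psi\in L^q(\nu)$, and put $v_t=\psi(t,X_t)$. For every $J\ge0$,
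\[
\Big(\e\int_0^1|\Pi_Jv|^q\,\D t\Big)^{1/q}\le C\sum_{k\ge J}2^{J-k}\big\|w[\psi]_{k,k}\big\|_{q,\nu},
\]
where $C$ depends only on $d$, $K$ and $q$.
\end{lemma}

For $J=0$ the left side is $\|\int_0^1\psi(t,X_t)\,\D t\|_q$. Now put
\[
\delta=\theta-\hat\theta,\qquad u_t=\delta(t,X_t),
\]
so that $|\delta|\le2w$ and $\hat W_t=W_t+\int_0^tu_r\,\D r$.

\begin{lemma}\label{lem:drift}
Let $q\ge2$ and $0<a<1/q$. For all $0\le k\le j$,
\[
\Gamma_{j,k}:=\Big(\e\big\|w[\delta]_{j,k}\big\|_{q,\nu}^q\Big)^{1/q}\le C(1+j-k)\min(1,\Delta_{j,k}/N)^a .
\]
\end{lemma}

The addition formula for Hermite polynomials gives, for cylindrical $I_\ell(f)$,
\begin{equation}\label{eq:taylor}
I_\ell(f)(\hat W)=\sum_{i=0}^\ell\binom\ell i\big\langle I_{\ell-i}(f)(W),u^{\otimes i}\big\rangle .
\end{equation}
Here $I_{\ell-i}$ integrates $\ell-i$ of the variables and takes values in $H^{\otimes i}$. We use \eqref{eq:taylor} to define $F(\hat W)$ for every $F\in\cP_L$. The next two lemmas hold conditionally on $\hat\theta$, with constants that do not depend on it.

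\begin{lemma}\label{lem:poly}
For $F\in\cP_L$ and $q<\infty$ we have $\|F(\hat W)\|_q\le C\|F\|$. Moreover, there is $c_0>0$ such that $\p(|F(\hat W)|\ge c_0\|F\|)\ge1/2$ for every cylindrical $F\in\cP_L$.
\end{lemma}

\begin{lemma}\label{lem:ls}
Let $p\ge2$ and $\e|\varepsilon|^p<\infty$, and let $V$ be fixed with $\dim V\le Cn/\log n$. For $n$ large enough and every $F\in V$ with $\|F\|\le n$,
\[
\|\hat F_V(\hat W)-m(W)\|_p\le C\Big(\|F(\hat W)-m(W)\|_p+\sqrt{\frac{1+\dim V}n}\Big).
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:noise}}

Fix $q>p$ with $\rho<1/q$. For $0<\rho'\le\rho$ and $J\ge0$ we have
\begin{equation}\label{eq:sum}
\sum_{k\ge J}2^{J-k}\Gamma_{k,k}\le C(2^{DJ}/N)^{\rho'} .
\end{equation}
Indeed, $\Delta_{k,k}=2^{Dk}$. If $\rho'<1/D$, apply Lemma~\ref{lem:drift} with $a=\rho'$ and sum a geometric series. If $\rho'=1/D$, apply it with $1/D<a<1/q$. The terms $2^{-k}\min(1,2^{Dk}/N)^a$ then decrease geometrically on both sides of $2^k=N^{1/D}$, so their sum is at most $CN^{-1/D}$.

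Apply Lemma~\ref{lem:average} to $\delta$ conditionally on the sample, and then Minkowski's inequality and~\eqref{eq:sum}. This gives
\begin{equation}\label{eq:key}
\Big(\e\int_0^1|\Pi_Ju|^q\,\D t\Big)^{1/q}\le C(2^{DJ}/N)^{\rho'},\qquad0<\rho'\le\rho .
\end{equation}
Every interval $[0,t)$ is a disjoint union of intervals, with at most three from each $\cT_J$. For $T\in\cT_J$ we have $|\int_Tu|\le4^{-J(1-1/q)}(\int_0^1|\Pi_Ju|^q)^{1/q}$. Since $D\rho\le1$ and $q>2$,
\[
\Big\|\sup_{t\le1}|\hat W_t-W_t|\Big\|_q\le C\sum_{J\ge0}4^{-J(1-1/q)}2^JN^{-\rho}\le CN^{-\rho}.
\]

\subsection{Proof of Theorem~\ref{thm:upper}}

\paragraph{Decomposition of the risk.}
Choose $\br$ with $r_\ell\asymp n^{1/(2s_\ell+\ell)}$, which is allowed for large $n$. Let $m_\br$ be the orthogonal projection of $m$ onto $V_\br$. Jackson's theorem gives $\|m-m_\br\|\le C\sum_\ell r_\ell^{-s_\ell}\le C\phi_n$. Also $\dim V_\br\le1+\sum_\ell(dr_\ell)^\ell\le Cn\phi_n^2$ and $\|m_\br\|\le\|m\|\le n$.

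We use Lemma~\ref{lem:ls} twice: with $V=V_\br$ and $F=m_\br$, and, conditionally on the first group, with $V=\hat V$ and $F=\hat F_{V_\br}$. In the second case $\dim\hat V\le C(\log n)^L\le Cn\phi_n^2$. Lemma~\ref{lem:poly} bounds $\|(m_\br-m)(\hat W)\|_p$ by $C\phi_n$. Removing the conditioning, we obtain
\[
R_p(\hat g)\le C\phi_n+C\|m(\hat W)-m(W)\|_p .
\]

Fix $\ell\ge1$ and put $\bar s=\min(s_\ell,1)$. Write $f_\ell=\sum_{J\ge0}f^J$, where $f^J=(\Pi_J^{\otimes\ell}-\Pi_{J-1}^{\otimes\ell})f_\ell$ and $\Pi_{-1}=0$. Then $\|f^J\|_\infty\le C4^{-J\bar s}$. Put
\[
e_J=\|I_\ell(f^J)(\hat W)-I_\ell(f^J)(W)\|_p,
\qquad
\rho'=\min\Big(\rho,\frac{s_\ell}{2s_\ell+\ell}\Big).
\]
As $N^{-\rho'}\le N^{-\rho}+\phi_n$, it is enough to prove that $\sum_Je_J\le CN^{-\rho'}$. We keep the exponent $q>p$ of the previous proof.

\paragraph{The case $s_\ell>1/2$ or $2\ell\ge D$.}
Since $f^J=\Pi_J^{\otimes\ell}f^J$, we may replace $u$ by $\Pi_Ju$ in~\eqref{eq:taylor}. Hence
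\[
|I_\ell(f^J)(\hat W)-I_\ell(f^J)(W)|\le|\Pi_Ju|_H\sum_{i=1}^\ell\binom\ell i\,|I_{\ell-i}(f^J)(W)|_{H^{\otimes i}}\,|u|_H^{i-1}.
\]
By hypercontractivity and~\eqref{eq:moments}, the sum has norm at most $C\|f^J\|$ in $L^{pq/(q-p)}(\p)$. H\"older's inequality and~\eqref{eq:key} give
\[
e_J\le C4^{-J\bar s}(2^{DJ}/N)^{\rho'} .
\]
This is summable as required if $D\rho'<2\bar s$. If $s_\ell>1/2$, then $D\rho'\le1<2\bar s$. If $s_\ell\le1/2$ and $2\ell\ge D$, then $D\rho'\le2\ell s_\ell/(2s_\ell+\ell)<2\bar s$.

\paragraph{The remaining case.}
By~\eqref{eq:S} we are left with $\ell=1$ and $s_1\le1/2$, so that $\rho'<\bar s$. Here $e_J=\|\int_0^1f^J(t)\cdot\delta(t,X_t)\,\D t\|_p$. The function $f^J$ is constant on the cells of $\cQ_{J\vee k,k}$, which refines $\cQ_{k,k}$. Therefore $[f^J\cdot\delta]_{k,k}=[f^J\cdot[\delta]_{J\vee k,k}]_{k,k}$, and Lemma~\ref{lem:average} at level $0$ gives
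\[
e_J\le C4^{-J\bar s}\Big(\sum_{k\le J}2^{-k}\Gamma_{J,k}+\sum_{k>J}2^{-k}\Gamma_{k,k}\Big)\le C(1+J)\,4^{-J(\bar s-\rho')}N^{-\rho'} .
\]
For the first sum we used Lemma~\ref{lem:drift} with $a=\rho'$, together with $d\rho'<1$. For the second we used~\eqref{eq:sum}. Summing over $J$ ends the proof.

\subsection{Proof of Theorem~\ref{thm:lower}}

We take $\sigma$ equal to the identity and bound the minimax risk by each of the three terms. For the first two it is enough to treat $p=2$. Let $e$ be the first basis vector of $\R^d$.

\subsubsection{The term $\phi_n$}

This is the lower bound of \citet{BK}, and we recall a short argument. Take $b=0$, so that paths without a response carry no information. Fix $\ell$ and put $R=\lceil n^{1/(2s_\ell+\ell)}\rceil$. Let $\chi$ be smooth, supported in $(0,1)$, with $\int\chi^2=1$. The variables $\zeta_i=\sqrt R\int\chi(Rt-i+1)\,e\cdot\D W_t$, $1\le i\le R$, are independent standard Gaussians. For signs $\omega_I$ indexed by the subsets $I$ of size $\ell$, put
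\[
m_\omega=c_1n^{-1/2}\sum_I\omega_I\prod_{i\in I}\zeta_i .
\]
Its kernel is a symmetric sum of disjoint bumps of width $1/R$ and height at most $Cc_1R^{-s_\ell}$, so $m_\omega\in\kM$ for small $c_1$. The products are orthonormal, and changing one sign gives a Kullback--Leibler divergence $2c_1^2/\tau^2$. Assouad's lemma \citep[Theorem~2.12]{Tsybakov} bounds the squared risk below by $c\binom R\ell/n\ge cn^{-2s_\ell/(2s_\ell+\ell)}$.

\subsubsection{The term $N^{-1/D}$}

Take $m(W)=Me\cdot W_1$, which belongs to $\kM$. Let $h=2^{-k}$ satisfy $h^D\le1/N<(2h)^D$, and let $Q$ range over the cells of $\cQ_{k,k}$ contained in $[1/2,1)\times\R^d$. Draw independent uniform signs $\omega_Q$, and put $b=\vartheta e$ with $\vartheta=\sum_Q\omega_Q\1_Q$. We bound the Bayes risk from below. Number the sample paths $1,\dots,N$ and give the new path the number $0$.

The responses make the signs dependent under the posterior, so we first enlarge the data. Take independent real Brownian motions $B^0,\dots,B^N$, with $\varepsilon_i=\tau B^i_1$ for $1\le i\le n$. Put $\beta=M/\tau$ and reveal all the processes
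\[
\tilde B^i_t=B^i_t-\beta\int_0^t\vartheta(r,X^i_r)\,\D r .
\]
These determine the responses, because $Y_i=Me\cdot X^i_1+\tau\tilde B^i_1$. As $\vartheta^2$ does not depend on $\omega$, Girsanov's theorem shows that the likelihood of $(X^i,\tilde B^i)_{0\le i\le N}$ is proportional to $\exp(\sum_Q\omega_QZ_Q)$, where
\[
Z_Q=\sum_{i=0}^NZ_Q^i,\qquad Z_Q^i=\int_0^1\1_Q(t,X^i_t)\big(e\cdot\D X^i_t-\beta\,\D\tilde B^i_t\big).
\]
The signs are now independent under the posterior, with variances $\cosh^{-2}Z_Q$. Let $A_Q\le h^2$ be the time that the new path spends in $Q$. The target is $M(e\cdot X^0_1-\sum_Q\omega_QA_Q)$, so
\begin{equation}\label{eq:bayes}
\Phi_{n,N}^2(2)\ge M^2\sum_Q\e\big(A_Q^2\cosh^{-2}Z_Q\big).
\end{equation}

Condition on $\omega$. Then $|\e Z_Q^i|\le C\nu(Q)$ and $\e(Z_Q^i)^2\le C\nu(Q)$. For a unit diffusion matrix and $|b|\le1$, the density of $X_t$ is bounded by a constant when $1/2\le t\le1$ \citep{Aronson}. Thus $\nu(Q)\le Ch^D\le C/N$, and $\sum_{i\ge1}Z_Q^i$ has a bounded second moment. It is therefore bounded by a constant with probability at least $1/2$, independently of $(A_Q,Z^0_Q)$. It follows that
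\[
\e\big(A_Q^2\cosh^{-2}Z_Q\big)\ge c\,\e\big(A_Q^2\1_{\{|Z^0_Q|\le1\}}\big)\ge c\big(\e A_Q^2-Ch^4\nu(Q)\big).
\]
There are $1/(2h^2)$ time intervals. During each of them, with probability at least $c$, the new path stays within $2h$ of its initial position. It then meets at most $5^d$ cells, and the corresponding $A_Q^2$ add up to at least $5^{-d}h^4$. Hence $\sum_Q\e A_Q^2\ge ch^2$, and \eqref{eq:bayes} is at least $ch^2-Ch^4$. For large $N$ this is at least $cN^{-2/D}$.

\begin{remark}\label{rem:drift}
For any estimator $\tilde b$ of the drift, the Bayes risk for the loss $\int_0^1|\tilde b-b|^2(t,X_t)\,\D t$ is at least $\sum_Q\e(A_Q\cosh^{-2}Z_Q)$. By the same argument this is at least $c(1/2-Ch^2)$, which does not tend to zero.
\end{remark}

\subsubsection{The term $N^{-1/p}/\log N$}

Keep $m(W)=Me\cdot W_1$. Choose $A$ such that $\p(\max_{t\le1}e\cdot W_t\ge A)=1/(2N)$, so that $A^2\asymp\log N$. Compare the drifts $0$ and $e\1_{\{e\cdot x\ge A\}}$, and let $P_0$ and $P_1$ be the two laws of $X$. The regression functions differ by $MT$, where $T=\int_0^1\1_{\{e\cdot X_t\ge A\}}\,\D t$.

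With probability at least $1/2$ no sample path reaches the level $A$, and on this event the two laws of the data coincide. For any estimator, the two values of $R_p^p$ therefore add up to at least $2^{-p}M^p\int T^p\,\D(P_0\wedge P_1)$.

By the reflection principle, under $P_0$ the level $A$ is reached before time $1-A^{-2}$ with probability at least $c/N$. Condition on this event. By the strong Markov property and symmetry, $T\ge A^{-2}/2$ with probability at least $1/2$. By Chebyshev's inequality,
\[
\frac{\D P_1}{\D P_0}=\exp\Big(\int_0^1\1_{\{e\cdot X_t\ge A\}}\,e\cdot\D X_t-\frac T2\Big)\ge\exp(-5/2)
\]
with probability at least $3/4$. Hence $\int T^p\,\D(P_0\wedge P_1)\ge cA^{-2p}/N$, as required.

\subsection{Proof of Lemma~\ref{lem:average}}

Denote the left side by $\mathcal N(\psi)$. It is a seminorm, and $\mathcal N(\psi)\le\|\psi\|_{q,\nu}$ by Jensen's inequality. We claim that, for $k\ge J$,
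\begin{equation}\label{eq:onescale}
[\psi]_{k,k}=0\quad\Longrightarrow\quad\mathcal N(\psi)\le C2^{J-k}\|w\psi\|_{q,\nu}.
\end{equation}
The lemma follows by applying these two bounds to the terms of the expansion
\[
\psi=[\psi]_{J,J}+\sum_{k\ge J}\big([\psi]_{k+1,k+1}-[\psi]_{k,k}\big),
\]
which converges in $L^q(\nu)$. Indeed $w$ is constant on cells, so the $k$th difference, multiplied by $w$, has norm at most $2\|w[\psi]_{k+1,k+1}\|_{q,\nu}$.

To prove \eqref{eq:onescale}, put $h=2^{-k}$. We have $\mathcal N(\psi\1_{\{hw>1\}})\le h\|w\psi\|_{q,\nu}$, and $\{hw>1\}$ is a union of cells. We may thus assume that $\psi$ vanishes on this set. On each other cell $Q\in\cQ_{k,k}$, inequality~\eqref{eq:harnack} provides a jointly measurable density
\[
\gamma(z,y)=\frac{\D\pi_Q}{\D P_z}(y),\qquad0\le\gamma\le C,\qquad z\in Q .
\]
With $t_i=ih^2$, define
\[
A_i=\int_{t_i}^{t_{i+1}}\psi(t,X_t)\,\D t,
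\qquad
B_i=\int_{t_i}^{t_{i+1}}\psi(t,X_t)\,\gamma\big((t,X_t),X_{t_{i+2}}\big)\,\D t .
\]
Both are functions of the path on $[t_i,t_{i+2}]$.

\paragraph{Forward martingale.}
Since $\int\gamma(z,y)P_z(\D y)=1$, the Markov property at each time $t\in[t_i,t_{i+1})$ gives
\[
\e(A_i-B_i\mid X_t,\ t\le t_i)=0 .
\]

\paragraph{Backward martingale.}
For bounded Borel $\varphi$, summing over the cells with time interval $[t_i,t_{i+1})$ and $hw_Q\le1$, we get
\[
\e\big(B_i\varphi(X_{t_{i+2}})\big)=\sum_Q\Big(\int\varphi\,\D\pi_Q\Big)\int_Q\psi\,\D\nu=0 .
\]
Past and future are independent given the present, so
\[
\e(B_i\mid X_t,\ t\ge t_{i+2})=\e(B_i\mid X_{t_{i+2}})=0 .
\]

\paragraph{Conclusion.}
Along the indices of a given parity, the $A_i-B_i$ are martingale differences, and the $B_i$ are martingale differences in reversed time. Both have $L^q$ norm at most $C\int_{t_i}^{t_{i+1}}\|v_t\|_q\,\D t$. For $T\in\cT_J$, inequality~\eqref{eq:burk} and the Cauchy--Schwarz and H\"older inequalities give
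\[
\Big\|\int_Tv_t\,\D t\Big\|_q\le Ch\Big(\int_T\|v_t\|_q^2\,\D t\Big)^{1/2}\le Ch\,|T|^{1/2-1/q}\Big(\int_T\e|v_t|^q\,\D t\Big)^{1/q}.
\]
Since $|T|=4^{-J}$,
\[
\mathcal N(\psi)^q=\sum_{T\in\cT_J}|T|^{1-q}\,\e\Big|\int_Tv_t\,\D t\Big|^q\le C(2^Jh)^q\|\psi\|_{q,\nu}^q .
\]
This proves~\eqref{eq:onescale}.

\subsection{Proof of Lemma~\ref{lem:drift}}

If $\Delta_{j,k}>N$, the bound follows from $|\delta|\le2w$ and~\eqref{eq:moments}. We now consider only partitions with $\Delta_{j,k}\le N$. Summing first over $k$ with $j-k$ fixed shows that $\sum\lambda_{j,k}\le C$. Note also that
\begin{equation}\label{eq:count}
\sum_{Q\in\cQ_{j,k}}w_Q^{-d-1}\le C\Delta_{j,k}.
\end{equation}

\paragraph{Study of the weights.}
Write $N'\hat\nu(Q)=1+O$. The variable $O$ is a sum of independent terms in $[0,1]$, with mean $\mu=N'\nu(Q)$ and variance at most $\mu$. Chebyshev's inequality gives $\e(\mu/(1+O))\le2+\mu\p(O<\mu/2)\le6$. It also gives $\mu\p(1+O>3\mu)\le1$ when $\mu>1$, and this bound is trivial otherwise. Thus
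\begin{equation}\label{eq:weights}
\e\frac{\nu(Q)}{\hat\nu(Q)}\le6,
\qquad
\nu(Q)\,\p\big(\hat\nu(Q)>3\nu(Q)\big)\le\frac1{N'} .
\end{equation}
By~\eqref{eq:count}, the sum $\Sigma=\sum_Q\kappa_Qw_Q^2\nu(Q)$ over the cells of all the partitions satisfies $\e\Sigma\le C$.

\paragraph{Study of the recursion.}
Condition on the paths $\tilde X^i$, and consider the Hilbert norm $|S|_\kappa^2=\sum_Q\kappa_Q|S(Q)|^2$. Put $U_i=S_i-S_{i-1}$, and let $\e_i$ be the expectation given $X^1,\dots,X^{i-1}$. Since $\D\xi^i=\theta\,\D t+\D W^i$,
\[
\e_iU_i(Q)=\int_Q(\theta-\theta_i)\,\D\nu,
\qquad
\e_i|U_i(Q)|^2\le Cw_Q^2\nu(Q).
\]
The choice of $\theta_i$ and the bound $|\theta|\le w$ yield
\[
\langle S_{i-1},\e_iU_i\rangle_\kappa=\int G_i\cdot(\theta-\theta_i)\,\D\nu=\int\big(G_i\cdot\theta-w|G_i|\big)\,\D\nu\le0 .
\]
Expanding the square at each step, we find $\e|S_{N'}|_\kappa^2\le CN'\Sigma$. The martingale $\sum_i(U_i-\e_iU_i)$ obeys the same bound. The difference of these two vectors has entries $N'\int_Q\delta\,\D\nu$. Removing the conditioning, we obtain
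\begin{equation}\label{eq:residual}
\e\sum_Q\kappa_Q\Big|\int_Q\delta\,\D\nu\Big|^2\le\frac CN .
\end{equation}

\paragraph{Conclusion.}
Put $\eta=[\delta]_{j,k}$. Summing over the cells of $\cQ_{j,k}$ of positive measure,
\[
\int w^{-d-3}|\eta|^2\,\D\nu=\sum_Q\frac1{w_Q^{d+3}\nu(Q)}\Big|\int_Q\delta\,\D\nu\Big|^2 .
\]
If $\hat\nu(Q)\le3\nu(Q)$, the coefficient is at most $3\kappa_Q\Delta_{j,k}/\lambda_{j,k}$, and we use~\eqref{eq:residual}. Otherwise the term is at most $4w_Q^{-d-1}\nu(Q)$, and we use \eqref{eq:weights} and~\eqref{eq:count}. Therefore
\[
\e\int w^{-d-3}|\eta|^2\,\D\nu\le\frac{C\Delta_{j,k}}{\lambda_{j,k}N} .
\]
Choose $a<a'<1/q$. As $|\eta|\le2w$, we have
\[
|w\eta|^q\le2^q\big(w^{-d-3}|\eta|^2\big)^{qa'}w^{2q+d+3}.
\]
H\"older's inequality for $\p\otimes\nu$ and~\eqref{eq:moments} give $\Gamma_{j,k}\le C(\Delta_{j,k}/(\lambda_{j,k}N))^{a'}$. Finally $\lambda_{j,k}^{-a'}\le(1+j-k)(1+\log(N/\Delta_{j,k}))$, and the logarithm is absorbed by lowering the exponent from $a'$ to $a$.

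\subsection{Proof of Lemma~\ref{lem:poly}}

We have $|u|_H\le2\sup_{t\le1}w(X_t)$. The first assertion thus follows from \eqref{eq:taylor}, \eqref{eq:moments} and hypercontractivity.

Since $u$ is adapted, the relative entropy of the law of $\hat W$ with respect to Wiener measure is at most $\frac12\e|u|_H^2\le C$ \citep[Proposition~1]{Lehec}. For every event $\mathcal A$ of path space this implies
\[
\p(\hat W\in\mathcal A)\le\frac{C+\log2}{\log(1/\p(W\in\mathcal A))} .
\]
Take $\mathcal A=\{|F|<c_0\|F\|\}$. By~\eqref{eq:cw}, the right side is at most $1/2$ when $c_0$ is small enough.

\subsection{Proof of Lemma~\ref{lem:ls}}

We use the small-ball method of \citet{KM}. Let $|\cdot|_n$ be the Euclidean norm of $\R^{n'}$ divided by $\sqrt{n'}$, and identify $F'\in V$ with the vector $(F'(\hat W^i))_i$.

Each set $\{|F'|\ge c_0\|F'\|\}$, $F'\in V$, is a union of two half-spaces in the coordinates given by a basis of $V$. These sets form a class of Vapnik--Chervonenkis dimension at most $C(1+\dim V)=o(n)$, and each has probability at least $1/2$ by Lemma~\ref{lem:poly}. By the Vapnik--Chervonenkis inequality, outside an event of probability at most $\exp(-cn)$, each of them contains a quarter of the $\hat W^i$. In that case $\|F'\|\le(2/c_0)|F'|_n$ for all $F'\in V$.

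Let $P$ be the orthogonal projection of $\R^{n'}$ onto the image of $V$. The vector $\hat F_V$ is the projection of $PY$ onto a closed convex set that contains $F$. Hence
\[
|\hat F_V-F|_n\le|PY-F|_n\le\big|\big(m(W^i)-F(\hat W^i)\big)_i\big|_n+|P\varepsilon|_n .
\]
By Jensen's inequality the first term has $L^p$ norm at most $\|F(\hat W)-m(W)\|_p$. By~\eqref{eq:burk}, applied conditionally on the paths, the second has $L^p$ norm at most $C\|\varepsilon\|_p\sqrt{\dim V/n'}$. On the exceptional event we use $\|\hat F_V-F\|\le2n$. Altogether,
\[
\big(\e\|\hat F_V-F\|^p\big)^{1/p}\le C\Big(\|F(\hat W)-m(W)\|_p+\sqrt{\frac{1+\dim V}n}\Big).
\]
By Lemma~\ref{lem:poly}, the same bound holds for $\|(\hat F_V-F)(\hat W)\|_p$. The triangle inequality ends the proof.

\end{document}
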